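# Learning All Equilibria of Games with Hidden Factored Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether unknown correlation among the utilities of a simulation-based game can reduce the number of simulator calls needed to learn all its equilibria. Existing guarantees spend about $\epsilon^{-2}$ calls on each of the $|S|$ strategy profiles, unless variances are small or regrets are large. We study games with factored noise, in which factor $l$ has scale $a_l$ and divides the utilities into $b_l$ groups. Let $\beta=\sum_l a_l\sqrt{b_l}$. We give a learner that is told nothing about the factors, is accurate on every game, and makes $\tilde O(|S|/\epsilon+\beta^2/\epsilon^2)$ calls. This is optimal up to logarithmic factors. A second learner runs in polynomial time and makes $\tilde O(|S|/\epsilon^{3/2}+\beta^2/\epsilon^2)$ calls. Other structure can be more expensive to discover: choosing among $e^L$ candidate noise models costs $\tilde\Theta(\sqrt{|S|L}/\epsilon)$ calls in the worst case, for $|S|\lesssim L\lesssim |S|/\epsilon^2$.

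## 1 Introduction

In a **simulation-based game**, utilities are observed only by running a simulator. The simulator takes a strategy profile and a random **condition**, such as a seed or a draw of valuations, and reports each agent's utility. Areyan Viqueira, Cousins, Upfal, and Greenwald [1] showed that estimating every expected utility to within $\epsilon$ recovers all Nash equilibria, and that the only false positives are $4\epsilon$-equilibria. Their global sampling algorithm simulates every profile on one shared sample of conditions.

Sharing conditions makes utilities correlated. To illustrate the benefit, [1] introduces **games with factored noise** and shows that Rademacher bounds exploit the factors without being told of them. The saving, however, is confined to the multiple-comparisons factor $\ln|S|$. Each profile is still simulated about $\epsilon^{-2}$ times.

This paper asks whether hidden factors can remove the $\epsilon^{-2}$ cost per profile. A learner has to find the structure, use it, and certify its answer even when no structure exists. It has to do all three while reading only a small part of the data. We obtain the following bounds, shown up to logarithmic factors.

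| Result | Simulator calls |
|---|---|
| Global sampling [1] | $\lvert S\rvert/\epsilon^2$ |
| Polynomial-time learner (Theorem 4.4) | $\lvert S\rvert/\epsilon^{3/2}+\beta^2/\epsilon^2$ |
| Unrestricted computation (Corollary 4.3) | $\lvert S\rvert/\epsilon+\beta^2/\epsilon^2$ |
| Lower bound (Theorem 5.1) | $\lvert S\rvert/\epsilon+\beta^2/\epsilon^2$ |

Thus, once $|S|\ge\beta^2/\epsilon$, the cost per profile falls to the square root of the Monte Carlo cost. The bounds do not depend on the number of factors, and the rank of the noise may be far larger than $\epsilon^{-2}$.

Both learners arrange the utilities in a table with one column per condition. They predict the unread entries and correct the prediction on fewer and fewer columns. The first predicts by means of a Rademacher average over table entries. The second grows a dictionary out of its own prediction errors.

**Related Work.** Uniform approximation of games goes back to Tuyls et al. [2] and to [1]. Cousins et al. [3] reduce its cost to about $|S|/\epsilon$ plus the total variance divided by $\epsilon^2$. Theorem 4.2 recovers that bound up to logarithms, and charges only for the variance that the factors leave unexplained. Regret pruning [1, 4] saves calls at profiles of large regret and is complementary to our approach.

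Saad et al. [5] adapt to unknown covariances in best-arm identification. Recent work on evaluating language models uses factor models and matrix completion as control variates, with valid confidence intervals [6, 7, 8]. That is the closest method to ours. We know of no query bounds like those above in that literature.

Several of our tools are borrowed:

- Algorithm 1 combines multilevel Monte Carlo [9] with random halving [10].
- Lemma 3.5 is a variant of the optimistic rates of Srebro et al. [11]. Its proof uses one-inclusion prediction [12], margins as in [13], and the digit-by-digit decoding of phase estimation [14].
- Algorithm 3 uses exponentiated gradient [15]. It enlarges its dictionary after each failure, as in lifelong learning [16]. Bhaskara and Tai [17] give related assumption-free guarantees for dictionary learning from fully observed data.

**Outline.** Section 2 reduces learning a game to completing tables. Section 3 defines the noise models and bounds their complexity. Section 4 presents two completion procedures, and Section 5 proves the lower bounds.

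## 2 Approximation Framework

### 2.1 Basic Game Theory

Let $P$ be a finite set of agents, each with finitely many pure strategies and at least two. Let $S$ be the set of pure profiles, $I=P\times S$, and $N=|I|$. Since $|P|\le\log_2|S|$, the quantities $N$ and $|S|$ agree up to a logarithm.

**Definition 2.1 (Conditional Game [1]).** A **conditional game** assigns utilities $u(x)\in[-1,1]^I$ to each condition $x$. Given a distribution over conditions, the **expected game** has utilities $\bar u=\mathbb E\,u(x)$.

The regret of a profile is the most that any agent gains by deviating alone. Write $\mathrm{Eq}_\gamma(u)$ for the set of pure profiles of regret at most $\gamma$. The approximability theorem of [1] states that $\|\tilde u-\bar u\|_\infty\le\epsilon$ implies
$$\mathrm{Eq}_0(\bar u)\subseteq \mathrm{Eq}_{2\epsilon}(\tilde u)\subseteq \mathrm{Eq}_{4\epsilon}(\bar u),\tag{1}$$
and likewise for mixed profiles.

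A **learner** has access to independent conditions $x_1,x_2,\dots$, which it sees only through the simulator. A **call** names a profile $s$ and an index $j$, and returns all agents' utilities at $s$ under $x_j$. Learners may be adaptive and randomized, and must halt almost surely.

**Definition 2.2 (Soundness).** A learner is **sound** if, on every conditional game, it returns $\tilde u$ with $\|\tilde u-\bar u\|_\infty\le\epsilon$ with probability at least $1-\delta$. An **equilibrium learner** need only return, on every game and with the same probability, a set lying between $\mathrm{Eq}_0(\bar u)$ and $\mathrm{Eq}_{4\epsilon}(\bar u)$.

By (1), a sound learner learns all pure and mixed equilibria. Our upper bounds are for sound learners, and our lower bounds hold even for equilibrium learners.

Throughout, $0<\epsilon\le1/20$ and $0<\delta\le1/10$. Put $\Lambda=3\ln(N/(\epsilon\delta))$; the notation $\tilde O$ hides fixed powers of $\Lambda$. Let $m=2^k$ be the least power of two that is at least $8\Lambda/\epsilon^2$, and let $\delta_0=4N(N+k)e^{-\Lambda}$.

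With $y=N/(\epsilon\delta)\ge400$, we have $m\le y^3$, $k\le y/4$, and $N\le\delta y/20$. It follows that $k\le2\Lambda$ and $2k\delta_0\le\delta$.

### 2.2 Approximating Expected Utilities

A **table** is a matrix $M\in[-1,1]^{I\times C}$ with rows $M_i$ and $t=|C|\le m$ columns, where $t$ is a power of two. For vectors indexed by $C$, let $\langle f,g\rangle=\frac1t\sum_jf_jg_j$ and $\|f\|^2=\langle f,f\rangle$.

**Definition 2.3 (Completion Procedure).** A **completion procedure** receives an accuracy $\tau\in(0,1]$, reads entries of $M$, and returns a table $\hat M$. On every table, with probability at least $1-\delta_0$, it must achieve $\|M_i-\hat M_i\|^2\le\tau$ for all $i$.

Reading an entry takes one call. Entries are cached, so a completion never costs more than $Nt$ calls.

**Algorithm 1 (Halving with Completion).** Let $M_{ij}=u_i(x_j)$ and $C_0=\{1,\dots,m\}$.

1. For $d=0,\dots,k-1$, with $t_d=|C_d|$:
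   - Complete the subtable on $C_d$ to accuracy $\tau_d=t_d\epsilon^2/(16k\Lambda)$, obtaining $\hat M^d$.
   - Pair up the columns of $C_d$. Form $C_{d+1}$ by keeping one column from each pair, using fresh fair coins.
2. Read the single column of $C_k$, and return
$$\tilde u_i=\operatorname{avg}_{C_k}M_i+\sum_{d<k}\big(\operatorname{avg}_{C_d}\hat M^d_i-\operatorname{avg}_{C_{d+1}}\hat M^d_i\big).$$

**Theorem 2.4 (Soundness of Halving).** Algorithm 1 is sound with any completion procedure.

*Proof.* Fix $i$. By Hoeffding's inequality, $|\operatorname{avg}_{C_0}M_i-\bar u_i|\le\epsilon/2$ except with probability $2e^{-\Lambda}$.

Now condition on $M$, and let $R^d=M_i-\hat M_i^d$ on $C_d$. Telescoping gives
$$\operatorname{avg}_{C_0}M_i-\tilde u_i=\sum_{d<k}\frac1{t_d}\sum_{\text{pairs }(j,j')\text{ of }C_d}\pm\,(R^d_j-R^d_{j'}).$$
The signs at level $d$ are fair coins tossed after $R^d$ is fixed. If completion $d$ is accurate, the squared coefficients at that level sum to at most $2\tau_d/t_d=\epsilon^2/(8k\Lambda)$.

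Delete the levels whose completion is inaccurate. What remains is a martingale whose squared coefficients total at most $\epsilon^2/(8\Lambda)$. By the Azuma–Hoeffding bound, its absolute value exceeds $\epsilon/2$ with probability at most $2e^{-\Lambda}$.

Summing over rows and completions, the failure probability is at most $4Ne^{-\Lambda}+k\delta_0\le\delta$. ∎

Two facts will be used below. The columns of each $C_d$ come from independent conditions, since the coins do not depend on the data. Also,
$$1/\tau_d=O\big(\Lambda^2/(t_d\epsilon^2)\big).\tag{2}$$

## 3 Learning Framework

### 3.1 Games with Factored Noise

**Definition 3.1 (Factoring).** A **factoring** of a game is an identity
$$u_i(x)=u^0_i+\sum_l\eta_l(\phi_l(i);x)+e_i(x),$$
with finitely many factors. Here $u^0\in[-1,1]^I$, each $\phi_l$ maps $I$ to $\{1,\dots,b_l\}$ with $b_l\le N$, $|\eta_l|\le a_l$, and $\sum_la_l\le1$. We write
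$$\beta=\sum_la_l\sqrt{b_l},\qquad V=\mathbb E\sum_ie_i(x)^2 .$$

With $e=0$, this is the model of [1, Appendix B], normalized so that the total scale is at most one. The factors may be arbitrarily dependent. Every game also has the trivial factoring with no factors, in which $V$ is the total variance.

For example, consider a congestion game with random facility costs in $[0,1]$, and divide utilities by the number of facilities. Each facility is a factor, which records its load if the agent uses it and zero otherwise. Then $\beta^2=|P|+1$, however many facilities there are.

### 3.2 Rademacher Averages

It is useful to allow more general structure. Below, $\sigma$ denotes independent uniform signs.

**Definition 3.2 (Library).** A **noise model** is a nonempty set $\mathcal W\subseteq[-1,1]^I$. Its **width** is
$$\rho(\mathcal W)=\max_{\emptyset\ne J\subseteq I}\frac1{\sqrt{|J|}}\;\mathbb E\sup_{w\in\mathcal W}\sum_{i\in J}\sigma_iw_i .$$
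A **library** is a finite family of models $\mathcal W_\theta$, with widths $\rho_\theta$ and **code lengths** $L_\theta\ge1$ satisfying $\sum_\theta e^{-L_\theta}\le1$.

The width transposes the Rademacher average of [1]. The signs are attached to utilities, and the supremum ranges over what a condition could produce.

**Definition 3.3 (Table Complexity).** For a table with $t$ columns, $\|M\|_*$ is the infimum of
$$\sqrt N\|u^0\|_\infty+\sum_la_l\big(\rho_{\theta_l}\sqrt t+\sqrt{L_{\theta_l}}\big)+\|e\|_F$$
over all decompositions $M=u^0\mathbf 1^\top+\sum_la_lW_l+e$ in which $a_l\ge0$ and every column of $W_l$ lies in $\mathcal W_{\theta_l}$. Here $\|\cdot\|_F$ is the Frobenius norm.

The width is paid once per column, but the code length is paid only once for the whole table. This is what makes it affordable to identify the model.

**Lemma 3.4 (Rademacher Averages of Tables).** For every $A\subseteq I\times C$ and $R>0$,
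$$\mathbb E\sup_{\|M\|_*\le R}\sum_{(i,j)\in A}\sigma_{ij}M_{ij}\le5R\sqrt{|A|}.$$

*Proof.* Assume $A\ne\emptyset$. Let $Z_\theta$ be the supremum of $\sum_A\sigma_{ij}W_{ij}$ over tables $W$ whose columns lie in $\mathcal W_\theta$. Define
$$X=\frac1{\sqrt N}\sum_i\Big|\sum_{j:(i,j)\in A}\sigma_{ij}\Big|,\qquad Y=\max_\theta\frac{\max(Z_\theta,0)}{(\rho_\theta\sqrt t+\sqrt{L_\theta})\sqrt{|A|}}.$$
Bounding the terms of a decomposition separately gives
$$\sum_A\sigma_{ij}M_{ij}\le\|M\|_*\big(X+Y\sqrt{|A|}+\sqrt{|A|}\big).$$

Cauchy–Schwarz over rows gives $\mathbb EX\le\sqrt{|A|}$. Cauchy–Schwarz over columns gives $\mathbb EZ_\theta\le\rho_\theta\sqrt{t|A|}$. Changing one sign moves $Z_\theta$ by at most 2. So, for $y\ge\sqrt2$, McDiarmid's inequality and $L_\theta\ge1$ yield
$$\Pr[Y>y]\le\sum_\theta e^{-y^2L_\theta/2}\le e^{1-y^2/2}.$$
Hence $\mathbb EY\le\sqrt2+1/\sqrt2<3$. ∎

A small Rademacher average permits prediction from few entries.

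**Lemma 3.5 (Prediction).** Let $\Omega$ be finite. Suppose $\mathcal F\subseteq[-1,1]^\Omega$ satisfies $\mathbb E\sup_{f\in\mathcal F}\sum_{\omega\in A}\sigma_\omega f_\omega\le\sqrt{K|A|}$ for all $A\subseteq\Omega$. For any integers $T,\kappa\ge1$, there is a randomized rule that reads at most $T$ entries of $f\in[-1,1]^\Omega$ and returns $\hat f\in[-1,1]^\Omega$ such that, whenever $f\in\mathcal F$,
$$\mathbb E\,\frac1{|\Omega|}\sum_\omega(f_\omega-\hat f_\omega)^2\le4^{1-\kappa}+\frac{211\,\kappa K}{T}.$$
If $T\ge|\Omega|$, the rule returns $f$ itself.

The proof appears in Appendix A.

### 3.3 Auditing Predictions

Let $Y_1,\dots,Y_q$ be adapted random variables with $|\lambda Y_n|\le1$, where $\lambda>0$. Write $\mathbb E_n$ for expectation given the past. Since $e^y\le1+y+y^2$ on $[-1,1]$, the usual exponential supermartingale shows that, except with probability $e^{-\Lambda}$,
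$$\sum_n(Y_n-\mathbb E_nY_n)\le\lambda\sum_n\mathbb E_nY_n^2+\Lambda/\lambda.\tag{3}$$

Suppose each $\psi_n\in[-2,2]^C$ is determined by the past, and $z_n$ is its value at a fresh uniform column. Put $v=\frac1q\sum_n\|\psi_n\|^2$ and $\hat v=\frac1q\sum_nz_n^2$. Applying (3) to $\pm z_n^2$ with $\lambda=1/8$ gives, except with probability $2e^{-\Lambda}$,
$$v\le2\hat v+16\Lambda/q\qquad\text{and}\qquad\hat v\le2v+8\Lambda/q.\tag{4}$$

## 4 Learning Algorithms

### 4.1 Completion with Pruning

Lemma 3.5 controls only the average error over rows. We obtain a guarantee for every row by pruning the rows that pass an audit and repeating on the others.

**Algorithm 2 (Completion with Pruning).** Set $\kappa=\lceil\log_4(256/\tau)\rceil$ and $J=I$. While $J\ne\emptyset$, run a **phase**, which tries $R^2=N,2N,4N,\dots,tN$ in turn.

1. Predict the entries of $J\times C$ by Lemma 3.5, with $T=\lceil4\cdot10^5\kappa R^2/\tau\rceil$. The class consists of the restrictions of the tables with $\|M'\|_*\le R$.
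2. Audit each row of $J$ at $\lceil32\Lambda/\tau\rceil$ fresh uniform columns. A row passes if its average squared error there is at most $\tau/4$.
3. If at least half of $J$ passes, keep the predictions of those rows, remove them from $J$, and end the phase.

**Lemma 4.1 (Cost of Completion with Pruning).** Algorithm 2 is a completion procedure. At the accuracies used in Algorithm 1, it reads $O\big(\Lambda^2(N+\|M\|_*^2)/\tau\big)$ entries in expectation.

*Proof.* When $R^2=tN$, we have $T\ge Nt$, so the prediction is exact and every row passes. Each phase therefore ends within $k+1$ tries and at least halves $J$. There are at most $2N(k+1)$ row audits in all. By (4), every passing row has error at most $\tau$, except with total probability $4N(k+1)e^{-\Lambda}\le\delta_0$.

Suppose that $R\ge\|M\|_*$, which holds at the last try because $\|M\|_*\le\|M\|_F\le\sqrt{Nt}$. By Lemma 3.4, we may apply Lemma 3.5 with $K=25R^2$. The expected average audited error is then at most $\tau/64+\tau/64$. By Markov's inequality, the average is at most $\tau/8$ with probability at least $3/4$. In that case at least half the rows pass.

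Since $\kappa=O(\Lambda)$ and $R^2\ge N$, a try costs $O(\Lambda R^2/\tau)$ reads. This bound doubles from one try to the next, while the chance of continuing is at most $1/4$ once $R\ge\|M\|_*$. So a phase costs $O(\Lambda(N+\|M\|_*^2)/\tau)$ in expectation. There are $O(\Lambda)$ phases. ∎

**Theorem 4.2 (Guarantees for an Arbitrary Library).** Algorithm 1 with Algorithm 2 is sound. Suppose that
$$u(x)=u^0+\sum_la_lw_l(x)+e(x),$$
where $u^0\in[-1,1]^I$, $a_l\ge0$, and $w_l(x)\in\mathcal W_{\theta_l}$. Put $\rho=\sum_la_l\rho_{\theta_l}$, $L=\big(\sum_la_l\sqrt{L_{\theta_l}}\big)^2$, and $V=\mathbb E\sum_ie_i(x)^2$. Then the expected number of calls is
$$O\Big(\Lambda^3\,\frac{N+\sqrt{NL}}{\epsilon}+\Lambda^5\,\frac{\rho^2+V}{\epsilon^2}\Big).$$
The learner is given only the library, not the decomposition.

*Proof.* Soundness follows from Theorem 2.4 and Lemma 4.1. A subtable with $t$ columns satisfies
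$$\mathbb E\|M\|_*^2\le4\big(N+L+t(\rho^2+V)\big).$$
By Lemma 4.1, (2), and caching, the expected cost of completing it is at most
$$O\Big(\frac{\Lambda^4(\rho^2+V)}{\epsilon^2}\Big)+\min\Big\{Nt,\ O\Big(\frac{\Lambda^4(N+L)}{t\epsilon^2}\Big)\Big\}.$$
The minimum is at most the geometric mean of its arguments, which is $O(\Lambda^2\sqrt{N(N+L)}/\epsilon)$. Sum over the $k\le2\Lambda$ levels, and add $|S|$ calls for the last column. ∎

**Corollary 4.3 (Hidden Factored Noise).** There is a sound learner, given only $\epsilon$, $\delta$, and the strategy sets, whose expected number of calls is
$$\tilde O\Big(\frac{|S|}\epsilon+\frac{\beta^2+V}{\epsilon^2}\Big)$$
for every factoring of the game.

*Proof.* For each $b\le N$ and each map $\phi:I\to\{1,\dots,b\}$, include the model $\{\zeta\circ\phi:\zeta\in[-1,1]^b\}$ with code length $N\ln b+b$. This is a library because $\sum_{b\ge1}e^{-b}<1$.

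Each such model has width at most $\sqrt b$, by Cauchy–Schwarz over its groups. A factoring is therefore a decomposition as in Theorem 4.2, with $\rho\le\beta$ and $L\le N(1+\ln N)$. ∎

### 4.2 Dictionary Completion

Algorithm 2 searches over exponentially many factorings. Our second procedure never looks for the factors. It predicts each row from a dictionary. When the prediction fails, it reads the whole row and adds the *prediction error* to the dictionary. These errors turn out to be nearly orthogonal, and a table with factored noise cannot correlate with many nearly orthogonal vectors.

**Algorithm 3 (Dictionary Completion).** Set $H=1280/\tau$, $\lambda=1/(20H)$, and $q=\lceil2400H^2\Lambda/\tau\rceil$. Start with the dictionary $\mathcal G=\{\mathbf 0,\mathbf 1,-\mathbf 1\}\subseteq[-1,1]^C$. Process each row $f=M_i$ in turn.

1. For $n=1,\dots,q$:
   - Let $h_n$ be the average of the vectors $g\in\mathcal G$, weighted in proportion to $\exp\big(\lambda\sum_{n'<n}z_{n'}g(j_{n'})\big)$.
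   - Let $\hat f_n$ be $Hh_n$ clipped entrywise to $[-1,1]$.
   - Draw a uniform column $j_n$, and observe $z_n=f(j_n)-\hat f_n(j_n)$.
2. Let $\bar f=\frac1q\sum_n\hat f_n$. If $\frac1q\sum_nz_n^2\le\tau/4$, **accept** the row and set $\hat M_i=\bar f$.
3. Otherwise **reject** it: read all of $f$, set $\hat M_i=f$, and add $\pm(f-\bar f)/2$ to $\mathcal G$.

**Theorem 4.4 (Guarantees of Dictionary Completion).** Algorithm 1 with Algorithm 3 is sound and uses $\mathrm{poly}(N,1/\epsilon,\ln(1/\delta))$ arithmetic operations. For every factoring of the game, its expected number of calls is
$$O\Big(\Lambda^3\Big(\frac N{\epsilon^{3/2}}+\frac{\beta^2+V}{\epsilon^2}\Big)\Big).$$

*Proof.* The bound on operations is immediate, since $|\mathcal G|\le2N+3$.

*Soundness.* Fix a row. Let $\psi_n=f-\hat f_n$, and define $v$ and $\hat v$ as in (4). For $g\in\mathcal G$, let $Y_n=z_n\,(g-h_n)(j_n)$. Then $|Y_n|\le4$ and $\mathbb E_nY_n^2\le4\|\psi_n\|^2$. Applying (3) to $-Y_n$ gives
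$$\frac1q\sum_n\langle\psi_n,g-h_n\rangle\le\frac1q\sum_nY_n+4\lambda v+\frac\Lambda{\lambda q}.\tag{5}$$
Inequalities (4) and (5) hold for all rows and all $g$, except with probability $N(2N+5)e^{-\Lambda}\le\delta_0$. Assume from now on that they hold.

By convexity and (4), an accepted row has $\|f-\bar f\|^2\le v\le\tau$. A rejected row is exact. So Algorithm 3 is a completion procedure, and Theorem 2.4 applies.

*The error of a rejected row.* For a rejected row, (4) gives $v\ge\tau/8-4\Lambda/q\ge\tau/10$.

By Hoeffding's lemma, step $n$ increases the logarithm of the total weight by at most $\lambda z_nh_n(j_n)+\lambda^2z_n^2/2$. Comparing the final total weight with the weight of $g$ gives
$$\frac1q\sum_nY_n\le\frac{\ln|\mathcal G|}{\lambda q}+\frac{\lambda\hat v}2.$$
Combine this with (4), (5), and $\ln|\mathcal G|\le\Lambda$ to obtain
$$\frac Hq\sum_n\langle\psi_n,g-h_n\rangle\le5H\lambda v+\frac{3H\Lambda}{\lambda q}\le\frac v4+\frac\tau{40}\le\frac v2.\tag{6}$$

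Because $f$ takes values in $[-1,1]$, clipping ensures that $\psi_n\cdot(f-Hh_n)\ge\psi_n^2$ entrywise. Thus $\langle\psi_n,Hh_n\rangle\le\langle\psi_n,f\rangle-\|\psi_n\|^2$.

Write $\psi^i=f-\bar f$ and $\gamma_i=\langle\psi^i,f\rangle$. Then (6) yields
$$H\langle\psi^i,g\rangle\le\gamma_i-v/2\qquad\text{for all }g\in\mathcal G.$$
The dictionary contains $\mathbf 0$ and is closed under negation. Together with $\|\psi^i\|^2\le v$, this gives
$$\gamma_i\ge\tau/20,\qquad\|\psi^i\|^2\le2\gamma_i,\qquad|\langle\psi^i,g\rangle|\le\gamma_i/H\quad(g\in\mathcal G).\tag{7}$$

*Counting rejections.* If row $i'$ was rejected before row $i$, then $\psi^{i'}/2$ is in the dictionary used for $i$. Hence $|\langle\psi^i,\psi^{i'}\rangle|\le2\gamma_i/H$. For any set $G$ of rejected rows, expanding the square gives
$$\Big\|\sum_{i\in G}\psi^i\Big\|^2\le\Big(2+\frac{4|G|}H\Big)\sum_{i\in G}\gamma_i.\tag{8}$$

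Suppose $r\ge1$ rows are rejected, and let $\gamma=\sum_i\gamma_i=\sum_i\langle\psi^i,M_i\rangle$, summed over these rows. Substitute the factoring for $M_i$ and bound the three kinds of term.

- The offset $u^0$ contributes at most $\gamma/H\le\gamma/4$, by (7) with $g=\mathbf 1$.
- Within each group of $\phi_l$, factor $l$ is a single vector of norm at most $a_l$. By (8) and Cauchy–Schwarz over the groups, the factor contributes at most $a_l\sqrt{\gamma(2b_l+4r/H)}$.
- The remainder contributes at most $\sqrt{2\gamma\hat V}$, where $\hat V=\sum_{i\in I}\|e_i\|^2$ has mean $V$.

Divide by $\sqrt\gamma$ and use $\sum_la_l\le1$:
$$\tfrac34\sqrt\gamma\le\sqrt2\big(\beta+\sqrt{\hat V}\big)+2\sqrt{r/H}.$$
Since $\gamma\ge r\tau/20$, the last term is at most $\sqrt\gamma/4$. Therefore $\gamma\le8(\beta+\sqrt{\hat V})^2$, and
$$r\le160\big(\beta+\sqrt{\hat V}\big)^2/\tau .$$

*Total cost.* A completion reads at most $N\min(t,q)+rt$ entries. By (2), $q=O(\Lambda^7/(t^3\epsilon^6))$, so
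$$\min(t,q)\le t^{3/4}q^{1/4}=O(\Lambda^{7/4}\epsilon^{-3/2}),\qquad rt=O\big(\Lambda^2(\beta^2+\hat V)/\epsilon^2\big).$$
The excluded event adds at most $\delta_0Nm=O(\Lambda^2)$ to the expectation. Sum over the $k\le2\Lambda$ levels, and add the last column. ∎

## 5 Lower Bounds

Call a game **flat** if all its expected utilities for each agent are equal. Every profile of a flat game is an equilibrium, so an equilibrium learner returns all of $S$ with probability at least $0.9$.

Now raise agent 1's expected utility at one profile $s$ by at least $5\epsilon$. A neighboring profile acquires regret above $4\epsilon$, so the learner returns all of $S$ with probability at most $0.1$. The learner must therefore distinguish the two games.

**Theorem 5.1 (Optimality for Factored Noise).** Fix scales with $\sum_la_l\le1$ and sizes $2\le b_l\le|S|$. There are factoring functions $\phi_l$ with the following property. Every equilibrium learner, even one designed for these functions, makes at least
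$$\max\Big\{\frac{|S|}{10\epsilon},\ \frac{\beta^2}{100\,\epsilon^2\log_2^2|S|}\Big\}$$
calls in expectation on some game that has this factoring with $e=0$.

*Proof.* Suppose that utilities are independent across profiles, and that the flat game and its modification differ only at $s$. The standard change-of-measure inequality [18, Lemma 1] states that
$$\mathbb E[\text{calls at }s]\cdot\mathrm{KL}\ \ge\ 0.8\ln9>1.\tag{9}$$
The expectation is taken in the flat game, and $\mathrm{KL}$ is the divergence from its law at $s$ to the modified law.

First take the game that is identically zero. Modify it by making agent 1's utility at $s$ a Bernoulli variable of mean $5\epsilon$. Then $\mathrm{KL}=-\ln(1-5\epsilon)\le10\epsilon$. Summing (9) over $s$ gives the first bound.

For the second bound, sort the factors into dyadic classes $b\le b_l<2b$. There are at most $\log_2|S|$ classes. So some class, with total scale $a$, satisfies
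$$\beta\le a\sqrt{2b}\,\log_2|S|.$$
If $a<10\epsilon$, the second bound is at most $2|S|$ and follows from the first.

Otherwise, choose $b-1$ profiles. At each of them, give agent 1 an independent uniform utility in $\{-a,a\}$. Set all other utilities to zero. This game is realized by the factors of the class, all using the same $b$ groups and the same signs.

Bias the sign at one chosen profile so that the mean becomes $5\epsilon$. Then
$$\mathrm{KL}=-\tfrac12\ln(1-25\epsilon^2/a^2)\le25\epsilon^2/a^2.$$
Summing (9) over the chosen profiles gives at least $(b-1)a^2/(25\epsilon^2)$ calls. Since $b-1\ge b/2$, this is at least the second bound. ∎

Ignorance of the factors thus costs a sound learner only logarithmic factors in the worst case. Ignorance of other structure can cost much more, and the term $\sqrt{NL}/\epsilon$ in Theorem 4.2 is necessary.

**Theorem 5.2 (The Price of an Unknown Model).** Let $1\le n\le1/(40\epsilon)$ be an integer, and let $L=2n^2|S|\ln(1/\epsilon)$. There is a library whose models all have code length $L$ and width at most $2\sqrt{\ln(1/\epsilon)}$, with the following property. Every equilibrium learner makes at least
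$$\frac{n|S|}{2000\,\epsilon}=\frac{\sqrt{|S|L}}{2000\,\epsilon\sqrt{2\ln(1/\epsilon)}}$$
calls in expectation on some game whose utility vectors all lie in one of the models.

*Proof.* Let $t=\lfloor n/(5\epsilon)\rfloor$. Then $n/(10\epsilon)\le t\le\epsilon^{-2}$ and $(n^2+n)/t\le1/2$.

Conditions are uniform on $\{1,\dots,t\}$. For each profile $s$, choose a set $U_s$ of $n^2$ conditions. Agent 1 receives $1$ at $s$ if $x\in U_s$, and every other utility is zero. This game is flat.

Its $t$ utility vectors form a model, which has width at most $\sqrt{2\ln t}$ by Massart's finite class inequality. There are at most $t^{n^2|S|}\le e^L$ such models, and they form the library.

Choose the sets $U_s$ independently and uniformly. Fix $s$, and compare with the random game in which $U_s$ instead has $n^2+n$ elements. This raises the mean at $s$ by $n/t\ge5\epsilon$.

Put $q=\lfloor t/100\rfloor$. Let $G$ be the event that the learner returns all of $S$ after calling $s$ on at most $q$ distinct elements of $\{1,\dots,t\}$. The answers at successive distinct elements are draws without replacement from an urn of $t$ balls. They can be generated in advance, independently of all other randomness. The event $G$ depends on the urn only through the first $q$ draws.

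For an urn with two colors, $q$ draws with and without replacement differ in total variation by at most $4q/t$ [19]. With replacement, one draw from the two urns has divergence at most
$$\frac{(n/t)^2}{p'(1-p')}\le\frac2t,\qquad\text{where }p'=\frac{n^2+n}t.$$
By Pinsker's inequality, the probabilities of $G$ in the two games differ by at most $8q/t+\sqrt{q/t}\le0.18$.

The event $G$ has probability at most $0.1$ in the modified game, and hence at most $0.28$ in the flat game. So in the flat game, the learner calls $s$ more than $t/100$ times with probability at least $0.62$. Summing over $s$, it makes at least $|S|t/200$ calls on average over the sets $U_s$. Some choice of the sets attains this average. ∎

**Remark 5.3.** If the model in Theorem 5.2 is known, Theorem 4.2 gives a cost of $\tilde O(|S|/\epsilon+1/\epsilon^2)$. If it is unknown and $n$ is of order $1/\epsilon$, the cost is $\Omega(|S|/\epsilon^2)$. Small width alone therefore does not help an uninformed learner.

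## 6 Summary and Future Directions

Hidden factored noise reduces the cost of learning all equilibria from about $|S|/\epsilon^2$ calls to about $|S|/\epsilon+\beta^2/\epsilon^2$, which is optimal in the worst case. A polynomial-time learner attains the same $\epsilon^{-2}$ term, with a cost of about $\epsilon^{-3/2}$ per profile. Both learners remain accurate when the noise has no structure.

The results are asymptotic. We have not optimized constants or logarithms, and we report no experiments. The bounds give no saving when a factor of constant scale varies independently across profiles, and Theorem 5.1 shows that none is possible in that case.

We leave open whether $\tilde O(1/\epsilon)$ calls per profile can be achieved in polynomial time. It would also be useful to combine completion with regret pruning, so that only the utilities near equilibria need to be completed accurately.

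## Appendix A: Proof of the Prediction Lemma

We use two published results.

- **One-inclusion prediction [12].** For finite $A$ and $\mathcal H\subseteq\{\pm1\}^A$, there is a predictor of each coordinate from all the others that errs, for every $z\in\mathcal H$, on at most $\mathrm{VC}(\mathcal H)$ coordinates.
- **Contraction [20].** If $\chi$ is $c$-Lipschitz, then $\mathbb E\sup_f\sum_\omega\sigma_\omega\chi(f_\omega)\le c\,\mathbb E\sup_f\sum_\omega\sigma_\omega f_\omega$.

*Proof of Lemma 3.5.* If $T\ge|\Omega|$, read everything. Otherwise, read a uniform $T$-element subset $A_0$, and return those entries exactly. For each other entry, we predict a collection of binary labels and decode a value from them.

*Decoding.* For each scale $r\in\{1,\dots,\kappa\}$ and each $c\in\{0,1,2\}$, define the **probe**
$$\chi_{r,c}(y)=\sin\big((2^ry+c)\pi/3\big).$$
A value $y$ **contradicts** a label $z\in\{\pm1\}$ for a probe $\chi$ if $z\chi(y)\le-1/2$.

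Fix one label for each probe. We claim that if $y,y'\in[-1,1]$ contradict no label of scale at most $r$, then $|y-y'|\le2^{1-r}$. This is trivial for $r=0$.

For the inductive step, suppose $2^{1-r}<y'-y\le2^{2-r}$. Then $D=2^r(y'-y)\pi/3$ lies in $(2\pi/3,4\pi/3]$. The angles $\vartheta$ with $\sin\vartheta\ge1/2$ and $\sin(\vartheta+D)\le-1/2$ include the interval
$$[\pi/6,\,5\pi/6]\cap[7\pi/6-D,\,11\pi/6-D],$$
whose length is at least $\pi/3$. Modulo $2\pi$, it contains $(2^ry+c)\pi/3$ for some $c\in\{0,\dots,5\}$. Adding 3 to $c$ only changes the sign of the probe. So some probe of scale $r$ takes values of opposite signs, each of magnitude at least $1/2$, at $y$ and $y'$. One of the two contradicts its label, which proves the claim.

The decoder returns a value in $[-1,1]$ that contradicts no label on as long an initial segment of scales as possible. If the first scale at which $f_\omega$ contradicts a label is $r$, the squared error is at most $4^{2-r}$. If there is no such scale, it is at most $4^{1-\kappa}$.

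*Predicting labels.* Fix a probe $\chi$ of scale $r$. For $A\subseteq\Omega$, let $\mathcal H_A$ be the set of $z\in\{\pm1\}^A$ for which some $f'\in\mathcal F$ has $z_\omega\chi(f'_\omega)\ge1/2$ throughout $A$.

If $\mathcal H_A$ shatters a set $A'$, then contraction gives
$$|A'|/2\le(2^r\pi/3)\sqrt{K|A'|}.$$
Hence $\mathrm{VC}(\mathcal H_A)\le4^{r+1}\pi^2K/9$.

To label $\omega\notin A_0$, take
$$A=\{\omega'\in A_0:|\chi(f_{\omega'})|\ge1/2\}\cup\{\omega\},$$
and apply a fixed one-inclusion predictor for $\mathcal H_A$ to the observed signs of $\chi(f)$.

Suppose $f\in\mathcal F$, and let $\omega$ be uniform outside $A_0$. Condition on $A_1=A_0\cup\{\omega\}$, so that $\omega$ is uniform in $A_1$. A contradiction requires $|\chi(f_\omega)|\ge1/2$. In that case
$$A=\{\omega'\in A_1:|\chi(f_{\omega'})|\ge1/2\},$$
which does not depend on $\omega$. The signs of $\chi(f)$ on this set belong to $\mathcal H_A$, and a contradiction is an error of the predictor. So a contradiction occurs with probability at most $4^{r+1}\pi^2K/(9(T+1))$.

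Summing over the probes, the expected squared error at $\omega$ is at most
$$4^{1-\kappa}+\sum_{r=1}^\kappa3\cdot4^{2-r}\cdot\frac{4^{r+1}\pi^2K}{9(T+1)}\le4^{1-\kappa}+\frac{211\,\kappa K}T.$$
The entries of $A_0$ have no error, so the same bound holds for the average over $\Omega$. ∎
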